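\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\kr}[1]{\mathrm{Krank}_{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Vt}{\widetilde V}
\newcommand{\vt}{\widetilde v}
\newcommand{\Ot}{\widetilde O}
\newcommand{\calL}{\mathcal L}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calW}{\mathcal W}

\title{Smoothed Analysis of Khatri-Rao Products\\ with an Adversarial Factor}
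\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed analyses of tensor methods rest on a theorem of Bhaskara, Charikar, Moitra and Vijayaraghavan: a tall Khatri-Rao product is well conditioned if all of its factors are randomly perturbed. We ask what a single perturbed factor does. We prove that if $U$ is any matrix of robust Kruskal rank $k$, and $\Vt$ is a perturbed matrix with $n$ rows, then $U\odot\Vt$ has robust Kruskal rank $(1-\gamma)nk$ for any constant $\gamma>0$. The number of columns may be any larger polynomial. Conditioning worsens by a polynomial factor that does not depend on $U$, and the tail bound has the same exponent as for a Gaussian matrix with $nk$ rows.

Because $U$ is arbitrary, the theorem can be iterated, even with linear maps between the steps. As one consequence, smoothed overcomplete hidden Markov models can be learned in polynomial time for every well-conditioned transition matrix. The previous guarantee required that matrix to be sparse. As another, overcomplete tensors can be decomposed when three modes are not perturbed and the components are selected after the perturbation is seen. Finally, we show that the hypothesis on $U$ cannot be relaxed to the robust form of the matroid union condition that governs the exact problem. Under that condition the right bound is quasi-polynomial.
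\end{abstract}

\section{Introduction}

\subsection{Background}

Many algorithms that learn a latent variable model from its moments have to invert a \emph{Khatri-Rao product}. For matrices $U$ and $V$ with columns $u_1,\dots,u_R$ and $v_1,\dots,v_R$, this is the matrix $U\odot V$ with columns $u_i\otimes v_i$. The following parameter controls how many components, and how much noise, these algorithms can handle.

\begin{definition}
Let $s_k(A)$ be the minimum of $\norm{A\alpha}$ over unit vectors $\alpha$ with at most $k$ nonzero entries. If $A$ has $R$ columns, its \emph{robust Kruskal rank} $\kr{\tau}(A)$ is the largest $k\le R$ with $s_k(A)\ge1/\tau$. Its \emph{Kruskal rank} is the largest $k\le R$ with $s_k(A)>0$.
\end{definition}

If $U$ and $V$ have Kruskal ranks $k$ and $n$, then $U\odot V$ has Kruskal rank at least $\min(R,k+n-1)$. This bound has robust versions \cite{BCV,LY}, and Vandermonde matrices attain it. Bhaskara, Charikar, Moitra and Vijayaraghavan \cite{BCMV} showed that such examples are fragile. A \emph{$\rho$-perturbation} $\Vt$ of a matrix or vector $V$ with $n$ rows is obtained by adding independent $N(0,\rho^2/n)$ noise to each entry. Throughout, $n\ge2$ and $0<\rho\le1/4$.

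\begin{theorem}[\cite{BCMV}]\label{thm:bcmv}
Fix $\ell$ and let $R\le n^\ell/2$. If $\Vt^{(1)},\dots,\Vt^{(\ell)}$ are independent $\rho$-perturbations of $n\times R$ matrices with unit columns, then $\sigma_R(\Vt^{(1)}\odot\dots\odot\Vt^{(\ell)})\ge(\rho/n)^{O(1)}$ except with probability $\exp(-n^{\Omega(1)})$.
\end{theorem}

Later work improved the parameters \cite{ADM}, treated symmetric and other structured products \cite{BCPV,BEG}, and allowed more general noise \cite{ADM,HP}. Theorem~\ref{thm:bcmv} is usually summarized by saying that the robust Kruskal rank multiplies. In two respects, however, these results say less than that.

First, they perturb \emph{every} factor. A product of perturbed matrices is not itself a perturbed matrix, so the theorem for two factors cannot be iterated, as is pointed out in \cite{BCMV}. Products with additional structure have needed their own arguments and their own assumptions.

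Second, they concern matrices with fewer columns than rows, for which full Kruskal rank just means full rank. Suppose that $\ell=2$ and $R=n^3$. Is \emph{every} set of $n^2/2$ columns well conditioned? At an inverse polynomial threshold the known failure probabilities are $\exp(-O(n\log n))$, so a union bound only reaches sets of $O(n)$ columns. Restricted isometry bounds are available for products of centered random matrices \cite{KM,FJ}, but a perturbed matrix can be far from an isometry.

Both issues lead to the same question, which to our knowledge has not been studied.

\begin{center}
\emph{If $U$ is arbitrary and only $V$ is perturbed, does the robust Kruskal rank still multiply?}
\end{center}

\subsection{Our Results}

Our main theorem says that it does.

\begin{theorem}\label{thm:main}
Let $U$ be any $m\times R$ matrix with $\kr{\tau}(U)\ge k$, and let $\Vt$ be a $\rho$-perturbation of an $n\times R$ matrix with unit columns. Let $1\le K\le\min(R,nk)$ and $0<p\le1$. Then with probability at least $1-p-Re^{-n/2}$,
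\[
\kr{\tau'}(U\odot\Vt)\ge K\qquad\text{for}\qquad
\tau'=Cn^3R^8\cdot\frac{\tau}{\rho}\cdot\left(\frac1p\binom RK\right)^{1/(nk-K+1)},
\]
where $C$ is an absolute constant.
\end{theorem}

For $K\le(1-\gamma)nk$ and $p=e^{-\gamma nk}$, the last factor is at most $eR^{1/\gamma}$. For $K=R$ the binomial coefficient disappears, and we get a polynomial bound all the way to $R=nk$. Nothing depends on $m$ or on the norm of $U$.

The value $nk$ cannot be exceeded, since $U$ may have only $k$ rows. The threshold $\tau'$ must grow linearly with $\tau$ (rescale $U$) and with $1/\rho$ (let $U$ be a row of ones and let all columns of $V$ be equal). The exponent $nk-K+1$ is the one in the lower tail of the least singular value of an $nk\times K$ Gaussian matrix. So the last factor is what a union bound would give if all entries were independent. Even in that case some loss near $K=nk$ is unavoidable: an $n\times2n$ Gaussian matrix typically has an exponentially ill-conditioned $n\times n$ submatrix \cite{RS}. We have not optimized the factor $n^3R^8$, and in the setting of Theorem~\ref{thm:bcmv} the polynomials in \cite{ADM,BCPV} are better than ours.

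Since Theorem~\ref{thm:main} assumes about $U$ what it concludes about $U\odot\Vt$, it can be iterated. Say that $\Vt^{(1)},\dots,\Vt^{(\ell)}$ are \emph{adaptively perturbed} if each $\Vt^{(j)}$ is a fresh $\rho$-perturbation of an $n\times R$ matrix with unit columns that an adversary picks after seeing $\Vt^{(1)},\dots,\Vt^{(j-1)}$.

\begin{theorem}\label{thm:iterate}
Let $\kr{\tau}(U)\ge k\ge1$, let $0<\gamma\le1/2$, and let $\Vt^{(1)},\dots,\Vt^{(\ell)}$ be adaptively perturbed. With probability at least $1-\ell(e^{-\gamma n/\ell}+Re^{-n/2})$,
\[
\kr{\tau'}\big(U\odot\Vt^{(1)}\odot\dots\odot\Vt^{(\ell)}\big)\ge\min\big(R,(1-\gamma)kn^\ell\big)
\qquad\text{for}\qquad\tau'=\tau\rho^{-\ell}(nR)^{O(\ell^2/\gamma)}.
\]
\end{theorem}

Taking $U$ to be a row of ones extends Theorem~\ref{thm:bcmv} to any polynomial number of columns. We give two applications.

\subsubsection*{Tensors with Unperturbed Modes (Section~\ref{sec:higher})}

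Consider the following model for tensors of order $2\ell+3$.
\begin{itemize}
\item An adversary picks $n\times R$ matrices $U^{(1)},U^{(2)},U^{(3)}$ with columns of length at most $1$. Their $\tau$-robust Kruskal ranks are at least $k$, $k$ and $2$ respectively. They are never perturbed.
\item Matrices $\Vt^{(1)},\dots,\Vt^{(2\ell)}$ are adaptively perturbed.
\item Having seen everything, the adversary picks $S\subseteq[R]$ with $|S|\le(1-\gamma)kn^\ell$ and forms
\[
T=\sum_{i\in S}u_i^{(1)}\otimes u_i^{(2)}\otimes u_i^{(3)}\otimes\vt_i^{(1)}\otimes\dots\otimes\vt_i^{(2\ell)}.
\]
\end{itemize}

\begin{theorem}\label{thm:tensor}
Fix $\ell\ge1$ and $0<\gamma\le1/2$. With probability $1-Re^{-\Omega(n)}$ over the perturbations, the following holds for every choice of $S$. Given $|S|$ and $T+E$, where $\norm E_F\le\eps/\poly(n,R,\tau,1/\rho)$, we can recover every rank one term of $T$ to within $\eps$ in time $\poly(n,R,\tau,1/\rho,1/\eps)$.
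\end{theorem}

For $k=\Omega(n)$ this is, up to a constant factor, the rank that \cite{BCMV} reach by perturbing all modes. At order five, two perturbed modes suffice for rank $\Omega(n^2)$. One does not suffice. If the other four modes use the same Vandermonde matrix and the rank exceeds $4n-3$, then their products $x_i$ satisfy a nontrivial relation $\sum_i\beta_ix_i=0$. Hence $\sum_ix_i\otimes\vt_i=\sum_ix_i\otimes(\vt_i+\beta_iy)$ for every $y$.

\subsubsection*{Hidden Markov Models (Section~\ref{sec:hmm})}

A hidden Markov model consists of a stationary Markov chain $(Z_t)$ on $[R]$ and observations $X_t\in\R^n$. The chain has transition matrix $P$ and stationary distribution $\pi$. Given the chain, the observations are independent, and the law of $X_t$ is determined by $Z_t$. We use the smoothed model of Bhaskara, Chen, Perreault and Vijayaraghavan \cite{BCPV}. An adversary fixes the chain and an $n\times R$ matrix $O$ with columns of length at most $1$. Then $\E[X_t\mid Z_t=i]$ is the $i$th column of a $\rho$-perturbation $\Ot$.

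For $R=\poly(n)$, it is shown in \cite{BCPV} that the model can be learned in polynomial time if $P$ is well conditioned and has at most $n^{1-\Omega(1)}$ nonzero entries in each row and column. The earlier result of Sharan et al.\ \cite{SKLV}, for random observation matrices, also assumes sparsity. We remove this assumption.

\begin{theorem}\label{thm:hmm}
Let $2\le R\le(n/4\ell)^\ell$. Suppose that $\sigma_R(P)\ge\eta$, $\min_i\pi_i\ge\eta$ and $\E[\norm{X_t}^2\mid Z_t]\le1/\eta$. With probability at least $1-6\ell R^2e^{-n/4\ell}$ over the perturbation, $\Ot$ and $P$ can be learned to accuracy $\eps$, up to relabeling the states, from independent windows of $2\ell+1$ consecutive observations. The time and the number of samples are $(nR/\rho\eta)^{O(\ell)}\poly(1/\eps)$.
\end{theorem}

This is polynomial whenever $n\ge R^{\Omega(1)}$. It is quasi-polynomial once $n$ is a large multiple of $\log^2R$.

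\subsubsection*{The Role of the Kruskal Rank (Section~\ref{sec:partition})}

The exact form of our question has a classical answer, given by matroid union. For generic $V$, the columns of $U\odot V$ are independent if and only if the columns of $U$ can be split into $n$ independent sets. (In one direction let the rows of $V$ indicate the sets. In the other, use Laplace expansion.) One might therefore expect that a single partition of $U$ into well-conditioned sets is enough for a polynomial bound. It is not, and we determine the right exponent.

\begin{theorem}\label{thm:partition}
Let $U$ and $V$ have $R$ unit columns, and let $V$ have $n$ rows. Suppose that the columns of $U$ can be split into $r\le n/2$ classes $I$, each with $\sigma_{|I|}(U_I)\ge1/\tau$.
\begin{enumerate}
\item[(a)] With probability at least $1-1/(nR)-Re^{-n/2}$,
\[
\sigma_R(U\odot\Vt)\ge\Big(\frac{\rho}{\tau nR}\Big)^{O(1+\log R/\log(n/r))}.
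\]
\item[(b)] For all integers $d,h\ge1$ and $q\ge4$ there are such matrices, with $n=qd$, $r=2d$, $R\le r(4n/r)^h$ and $\tau=2R$, for which $\E\,\sigma_R(U\odot\Vt)^2\le2R(2\rho^2)^h$.
\end{enumerate}
\end{theorem}

The two exponents agree up to a constant factor when $R\ge r^2$. For example, take $q=4$, $h=\lfloor\log_8n\rfloor$ and $\rho=1/n$. Then $U$ has at most $n^2/2$ columns and splits into $n/2$ well-conditioned sets, yet the least singular value of $U\odot\Vt$ is $n^{-\Omega(\log n)}$.

\subsection{Our Approach}

The proofs in \cite{BCMV,ADM,BCPV} show that a perturbed product vector has a noticeable projection on \emph{any} large subspace. With one perturbed factor this is false, because $u\otimes\vt$ never leaves the $n$-dimensional space $u\otimes\R^n$. Moreover, one column has too little randomness to give a failure probability of $e^{-\Omega(nk)}$.

We use instead a principle of Demmel \cite{Dem}, brought into smoothed analysis by B\"urgisser, Cucker and Lotz \cite{BCL}. An ill-conditioned input should be close to an exactly singular one, and a random point is rarely close to a variety of large codimension. Our task is to establish the first half of this principle when only $V$ is allowed to move.

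Write $D_\alpha=\diag(\alpha)$. After reshaping,
\[
(U\odot V)\alpha=UD_\alpha V^T.
\]
Suppose that this is very small. To cancel $nk$ of its coordinates by a small change of $V$, we need $UD_\alpha$ to have $k$ large singular values. For a general unit vector $\alpha$ it does not, since the entries of $\alpha$ may decay through many scales. The example in Theorem~\ref{thm:partition}(b) exploits exactly this. Our key step (Lemma~\ref{lem:spread}) shows that if $U$ has robust Kruskal rank $k$, then every $\alpha$ that is nearly in the kernel of $U\odot V$ does give $k$ large singular values. We then project $U$ randomly to $k$ rows and correct $V$ to obtain an exact dependency. The corrected matrix satisfies $nk$ equations that depend on $K-1$ parameters, so it lies in a set of codimension $nk-K+1$.

\section{Prior Tools}\label{sec:tools}

We write $A_I$ for the submatrix of $A$ with columns in $I$. Distances between matrices are in the Frobenius norm. We use two standard facts. The second is the leave-one-out bound \cite[Lemma 3.5]{BCMV}.

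\begin{fact}\label{fact:gauss}
If $\vt$ is a $\rho$-perturbation of $v\in\R^n$, then $\Pr[\norm{\vt-v}>2\rho]\le e^{-n/2}$. Also $\Pr[\norm{\vt-y}\le x\rho]\le(\sqrt e\,x)^n$ for every $y\in\R^n$ and $x>0$.
\end{fact}

\begin{fact}\label{fact:loo}
If each of the $k$ columns of $A$ is at distance at least $d$ from the span of the others, then $\sigma_k(A)\ge d/\sqrt k$.
\end{fact}

Both applications call the algorithm of Leurgans, Ross and Abel \cite{LRA}, whose stability was proved in \cite{GVX} and \cite[Theorem 2.3]{BCMV}.

\begin{theorem}\label{thm:decompose}
Let $T=\sum_{i=1}^rx_i\otimes y_i\otimes z_i$ have side lengths at most $d$. Suppose that all the factors have length at most $\kappa$, and that $\sigma_r(X)$, $\sigma_r(Y)$ and $s_2(Z)$ are at least $1/\kappa$. There is a randomized algorithm that, given $r$ and $T+E$ with $\norm E_F\le\eps/\poly(d,\kappa)$, finds every term to within $\eps$ in time $\poly(d,\kappa,1/\eps)$.
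\end{theorem}

Finally, we need a bound of Basu and Lerario on neighborhoods of real algebraic sets. It needs no smoothness, and it does not depend on the coefficients of the equations.

\begin{theorem}[{\cite[Theorem 1.1]{BL}}]\label{thm:tube}
Let $\calW\subseteq\R^N$ be the common zero set of finitely many real polynomials of degree at most $D$, and suppose that its real dimension is at most $N-c$. If $x$ is uniform in a ball of radius $r$, then for every $\delta>0$,
\[
\Pr[\dist(x,\calW)\le\delta]\le4\Big(\frac{4ND\delta}{r}\Big)^c\Big(1+\frac{(4D+1)\delta}{r}\Big)^{N-c}.
\]
\end{theorem}

\begin{corollary}\label{cor:tube}
Let $\calW$ be as above, with $1\le c\le N$, and let $x\sim N(\mu,\sigma^2I_N)$. Then
\[
\Pr[\dist(x,\calW)\le\delta]\le(44ND\delta/\sigma)^c.
\]
\end{corollary}

\begin{proof}
For a ball of radius $r$ the probability is at most $(44ND\delta/r)^c$. This is trivial if $\delta/r>1/(5ND)$, and otherwise the last factor in Theorem~\ref{thm:tube} is at most $e$. The Gaussian $x$ can be sampled uniformly from a ball of random radius $\sigma\chi$ around $\mu$, where $\chi^2$ is chi-squared with $N+2$ degrees of freedom. Since $\E\chi^{-N}=2^{-N/2}/\Gamma(N/2+1)\le1$, Jensen's inequality gives $\E\chi^{-c}\le1$.
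\end{proof}

\section{One Perturbed Factor Suffices}\label{sec:main}

We prove a more general statement than Theorem~\ref{thm:main}. The matrix $U\odot\Vt$ is robustly injective on \emph{any} fixed subspace of dimension at most $nk$, whether or not it is spanned by coordinate vectors. This is what will let us handle dense transition matrices.

\begin{theorem}\label{thm:subspace}
Let $U$ be an $m\times R$ matrix with $\kr{\tau}(U)\ge k$, and let $\Vt$ be a $\rho$-perturbation of any $n\times R$ matrix. Put
\[
a=\min_i\norm{\vt_i},\qquad b=\max\big(\rho,\max_i\norm{\vt_i}\big),\qquad M=C_0n^3R^8,
\]
where $C_0$ is a large absolute constant. Let $\calL\subseteq\R^R$ be a subspace of dimension $K$, where $1\le K\le nk$, and let $c=nk-K+1$. Then for $0<t\le1$,
\[
\Pr\left[\ \min_{\alpha\in\calL,\ \norm\alpha=1}\norm{(U\odot\Vt)\alpha}<\frac ab\cdot\frac{\rho}{\tau}\cdot\frac tM\ \right]\le t^c.
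\]
\end{theorem}

Fix $U$ and $\calL$ as in the theorem. The proof uses three lemmas. The first is deterministic.

\begin{lemma}[Near dependencies have large rank]\label{lem:spread}
Let $V$ be an $n\times R$ matrix whose columns have lengths in $[a,b]$, with $a>0$. Let $\alpha$ be a unit vector with $\norm{(U\odot V)\alpha}\le a/(2\tau\sqrt R)$. Then $\alpha$ has more than $k$ nonzero entries, and
\[
\sigma_k(UD_\alpha)\ge\frac{a}{2b\tau R^2}.
\]
\end{lemma}

\begin{definition}[Singular inputs]
For a $k\times R$ matrix $U'$, let $\calZ(U')$ be the set of $V\in\R^{n\times R}$ that have no zero column and satisfy $(U'\odot V)\alpha=0$ for some nonzero $\alpha\in\calL$.
\end{definition}

We exclude zero columns because they can create dependencies on a set of codimension only $n$.

\begin{lemma}[Ill-conditioned inputs are nearly singular]\label{lem:near}
In the setting of Lemma~\ref{lem:spread}, suppose also that $\alpha\in\calL$. Let $Q$ be a $k\times m$ matrix of independent standard Gaussians. With probability at least $1/2$ over $Q$,
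\[
\dist\big(V,\calZ(QU)\big)\le16R^4\tau\,\frac ba\,\norm{(U\odot V)\alpha}.
\]
\end{lemma}

\begin{lemma}[Nearly singular inputs are rare]\label{lem:rare}
There is an absolute constant $C_1\ge1$ such that, for every $k\times R$ matrix $U'$ of Kruskal rank $k$ and every $\delta>0$,
\[
\Pr\big[\dist(\Vt,\calZ(U'))<\delta\big]\le(C_1n^3R^4\delta/\rho)^c.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:subspace}]
Take $C_0=32C_1$ and $\delta=16R^4\rho t/M$. Let $Q$ be as in Lemma~\ref{lem:near}, independent of $\Vt$. Suppose that $\Vt$ lies in the event of the theorem, with witness $\alpha$. Since $b\ge\rho$, we have $\norm{(U\odot\Vt)\alpha}<a/(\tau M)\le a/(2\tau\sqrt R)$. So by Lemma~\ref{lem:near}, $\dist(\Vt,\calZ(QU))<\delta$ with probability at least $1/2$ over $Q$.

Any $k$ columns of $U$ are independent, so $QU$ has Kruskal rank $k$ almost surely. By Fubini's theorem and Lemma~\ref{lem:rare}, the event has probability at most
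\[
2\Pr_{Q,\Vt}\big[\dist(\Vt,\calZ(QU))<\delta\big]\le2\,(16C_1n^3R^8t/M)^c=2(t/2)^c\le t^c.\qedhere
\]
\end{proof}

The next three subsections prove the lemmas.

\subsection{Near Dependencies Have Large Rank (Proof of Lemma~\ref{lem:spread})}

Let $W=UD_\alpha$, with columns $w_i=\alpha_iu_i$, and let
\begin{equation}\label{eq:E}
E=WV^T=\sum_iw_iv_i^T,\qquad\text{so that}\qquad\norm E_F=\norm{(U\odot V)\alpha}.
\end{equation}
If $\alpha$ had at most $k$ nonzero entries, then so would each column of $D_\alpha V^T$. We would then have $\norm E_F\ge\norm{D_\alpha V^T}_F/\tau\ge a/\tau$, contrary to the hypothesis. This proves the first claim.

Reorder the columns so that $|\alpha_1|\ge1/\sqrt R$. We use a maximum volume argument (see e.g.\ \cite{GT}), but we leave the first column out of it. Among all sets $J\subseteq\{2,\dots,R\}$ of size $k$, choose one that maximizes the $k$-dimensional volume spanned by $\{w_j\}_{j\in J}$. This volume is positive by the first claim.

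Fix $j\in J$. Let $\Pi$ be the projection onto the orthogonal complement of $\{u_i:i\in J\setminus\{j\}\}$, and let $d_j=\norm{\Pi w_j}$. We make two observations.
\begin{enumerate}
\item $\norm{\Pi w_i}\le d_j$ for every $i\ge2$. This is clear for $i\in J$. For $i\notin J$, exchanging $j$ for $i$ multiplies the volume by $\norm{\Pi w_i}/d_j$.
\item $\norm{\Pi u_1}\ge1/\tau$. Indeed, $\Pi u_1$ is a combination of $k$ columns of $U$ in which $u_1$ has coefficient $1$.
\end{enumerate}
Apply $\Pi$ to \eqref{eq:E} and isolate the first term. This gives
\[
\frac{a}{\tau\sqrt R}\le\norm{\Pi w_1}\,\norm{v_1}\le\norm E_F+\sum_{i\ge2}\norm{\Pi w_i}\,\norm{v_i}\le\frac{a}{2\tau\sqrt R}+Rb\,d_j.
\]
Hence $d_j\ge a/(2b\tau R^{3/2})$ for every $j\in J$. Now $d_j$ is the distance from $w_j$ to the span of the other columns of $W_J$. So Fact~\ref{fact:loo} and $k\le R$ give $\sigma_k(W)\ge\sigma_k(W_J)\ge a/(2b\tau R^2)$.\qed

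\subsection{Moving to an Exact Dependency (Proof of Lemma~\ref{lem:near})}

Keep $W$ and $E$ as in \eqref{eq:E}. Let the columns of $Y$ be the top $k$ left singular vectors of $W$. Then $WW^T\succeq\sigma_k(W)^2YY^T$, and so $\sigma_k(QW)\ge\sigma_k(W)\,\sigma_k(QY)$.

The matrix $QY$ is a $k\times k$ standard Gaussian matrix. The distance from one of its columns to the span of the others is distributed as $|N(0,1)|$, so it is less than $1/(4k)$ with probability at most $1/(4k)$. By Fact~\ref{fact:loo}, $\sigma_k(QY)\ge1/(4k^{3/2})$ with probability at least $3/4$. Also $\E\norm{QE}_F^2=k\norm E_F^2$, so $\norm{QE}_F\le2\sqrt k\norm E_F$ with probability at least $3/4$. Thus with probability at least $1/2$ both bounds hold and $QU$ has Kruskal rank $k$. Fix such a $Q$.

Since $QW$ has full row rank, the matrix $V'$ defined by $V'^T=V^T-(QW)^+QE$ satisfies $QWV'^T=0$. By Lemma~\ref{lem:spread},
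\[
\norm{V-V'}_F\le\frac{\norm{QE}_F}{\sigma_k(QW)}\le\frac{8k^2\norm E_F}{\sigma_k(W)}\le16R^4\tau\,\frac ba\,\norm E_F.
\]

It remains to check that $V'$ is in the closure of $\calZ(QU)$. Consider the linear space $\mathcal N=\{X\in\R^{n\times R}:QWX^T=0\}$, which contains $V'$. The matrix $QW$ has more than $k$ nonzero columns, and any $k$ of them span $\R^k$. So each column of $QW$ is a combination of the others. In other words, for each $i$ the kernel of $QW$ contains a vector whose $i$th entry is nonzero. It follows that the matrices in $\mathcal N$ with zero $i$th column form a proper subspace of $\mathcal N$. The matrices with no zero column are therefore dense in $\mathcal N$, and they all lie in $\calZ(QU)$.\qed

\subsection{The Neighborhood of the Singular Inputs (Proof of Lemma~\ref{lem:rare})}

Write $\calZ=\calZ(U')$, $N=nR$ and $\sigma=\rho/\sqrt n$. Note that $1\le c\le N$. We may assume that $\delta\le\sigma$, since otherwise the bound exceeds $1$.

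We first bound the dimension of $\calZ$, using standard properties of semialgebraic dimension \cite{BCR}. Let $V\in\calZ$, with unit witness $\alpha$. Any $k$ columns of $U'$ are independent and $V$ has no zero column, so $\alpha$ has more than $k$ nonzero entries. Hence $U'D_\alpha$ has rank $k$. Therefore $\calZ$ is contained in the projection of
\[
\{(\alpha,V):\ \alpha\in\calL,\ \norm\alpha=1,\ \mathrm{rank}(U'D_\alpha)=k,\ U'D_\alpha V^T=0\}.
\]
Here $\alpha$ ranges over a set of dimension at most $K-1$, and for each $\alpha$ the matrices $V$ form a linear space of dimension $N-nk$. So $\dim\calZ\le N-c$.

The set $\calZ$ need not be algebraic, so we lift it by the Rabinowitsch trick. Let the columns of $B$ be a basis of $\calL$. Let $f_1,f_2,\dots$ be the $K\times K$ minors of $(U'\odot V)B$, which are polynomials in $V$ of degree at most $K\le R$. Let $g(V)=\prod_i\norm{v_i}^2$. Then $\calZ$ is the set where all the $f_j$ vanish and $g$ does not. For $\xi>0$ define
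\[
\calW_\xi=\{(V,y)\in\R^{N+1}:\ f_j(V)=0\text{ for all }j,\ \ y\,g(V)=\xi\}.
\]
This is an algebraic set, with equations of degree at most $3R$. It is the graph of $\xi/g$ over $\calZ$, so its codimension in $\R^{N+1}$ is at least $c+1$.

Let $y\sim N(0,\sigma^2)$ be independent of $\Vt$. If $\dist(\Vt,\calZ)<\delta$ and $|y|<\delta$, then $\dist((\Vt,y),\calW_\xi)\le2\delta$ for all sufficiently small $\xi$. We apply Fatou's lemma along a sequence $\xi\to0$, and then Corollary~\ref{cor:tube} with $N+1\le2nR$, to get
\[
\Pr[\dist(\Vt,\calZ)<\delta]\cdot\Pr[|y|<\delta]\le(528\,nR^2\delta/\sigma)^{c+1}.
\]
Since $\delta\le\sigma$, we have $\Pr[|y|<\delta]\ge\delta/(2\sigma)$. Hence
\[
\Pr[\dist(\Vt,\calZ)<\delta]\le1056\,nR^2\,(528\,nR^2\delta/\sigma)^c\le(C_1n^3R^4\delta/\rho)^c
\]
with $C_1=1056\cdot528$.\qed

\subsection{Kruskal Rank and Iterated Products}\label{sec:higher}

The failure probability in Theorem~\ref{thm:subspace} is small enough for a union bound over all sets of columns. This remains true after the columns are mixed by a fixed matrix.

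\begin{corollary}\label{cor:mix}
Let $U,\Vt,a,b,M$ be as in Theorem~\ref{thm:subspace}, and let $B$ be a fixed invertible $R\times R$ matrix. Let $1\le K\le\min(R,nk)$, $c=nk-K+1$ and $0<p\le1$. With probability at least $1-p$,
\begin{equation}\label{eq:mix}
s_K\big((U\odot\Vt)B\big)\ge\sigma_R(B)\cdot\frac ab\cdot\frac{\rho}{\tau M}\cdot\left(p\Big/\binom RK\right)^{1/c}.
\end{equation}
If $0<\beta<1$, $K=\min(R,\lceil(1-\beta)nk\rceil)$ and $p=e^{-\beta n}$, then the last factor is at least $1/(eR^{1/\beta})$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:subspace} to the column span of $B_S$ for each set $S$ of size $K$, with $t^c=p/\binom RK$. A unit vector supported on $S$ is mapped by $B$ to a vector in this span of length at least $\sigma_R(B)$. For the last claim, note that $c\ge\beta nk$. So $p^{1/c}\ge1/e$ and $\binom RK^{1/c}\le R^{K/c}\le R^{1/\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
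By Fact~\ref{fact:gauss}, all columns of $\Vt$ have length in $[1/2,3/2]$ except with probability $Re^{-n/2}$. In that case $a/b\ge1/3$. Now use \eqref{eq:mix} with $B=I$.
\end{proof}

\begin{remark}
The adversary may even decide how to pair the columns after seeing $\Vt$. There are at most $R^{2K}$ ways to match $K$ columns of $\Vt$ with $K$ columns of $U$. So if $\binom RK$ is replaced by $R^{2K}$, the same proof gives Theorem~\ref{thm:main} for all column permutations of $U$ simultaneously.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:iterate}]
Let $\beta=\gamma/\ell$, $k_0=k$ and $k_j=\min(R,\lceil(1-\beta)nk_{j-1}\rceil)$. Since $(1-\beta)n\ge1$ and $(1-\beta)^\ell\ge1-\gamma$, we have $k_\ell\ge\min(R,(1-\gamma)kn^\ell)$. Let $A_0=U$ and $A_j=A_{j-1}\odot\Vt^{(j)}$. Conditioning on the first $j-1$ perturbations fixes both $A_{j-1}$ and the adversary's next matrix. As in the previous proof, Corollary~\ref{cor:mix} gives
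\[
s_{k_j}(A_j)\ge\frac{\rho}{3eMR^{1/\beta}}\;s_{k_{j-1}}(A_{j-1})
\]
except with conditional probability $e^{-\beta n}+Re^{-n/2}$. Combining these $\ell$ bounds proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Let $X=U^{(1)}\odot\Vt^{(1)}\odot\dots\odot\Vt^{(\ell)}$ and $Y=U^{(2)}\odot\Vt^{(\ell+1)}\odot\dots\odot\Vt^{(2\ell)}$. By Theorem~\ref{thm:iterate} and Fact~\ref{fact:gauss}, with the stated probability both matrices have columns of length at most $2^\ell$, and $X_S$ and $Y_S$ have inverse polynomial least singular values for every allowed $S$. After regrouping its modes, $T$ is a third order tensor with factor matrices $X_S$, $Y_S$ and $U^{(3)}_S$. So Theorem~\ref{thm:decompose} applies.
\end{proof}

\section{Learning Hidden Markov Models with Dense Transitions}\label{sec:hmm}

We follow the usual reduction, which treats the past, the present and the future as three views of the current state \cite{AMR,SKLV,BCPV}. What is new is the bound on the conditioning of these views.

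Let $P_{ij}=\Pr[Z_1=j\mid Z_0=i]$. Append a constant coordinate to each observation, writing $Y_t=(1,X_t)$, and let $\overline O$ be $\Ot$ with a row of ones added on top. Let $F_j$ be the matrix whose $i$th column is $\E[Y_1\otimes\dots\otimes Y_j\mid Z_0=i]$, and let $F_0$ be a row of ones. Conditioning on $Z_1$ gives
\begin{equation}\label{eq:rec}
F_j=(\overline O\odot F_{j-1})P^T.
\end{equation}
Define $\widehat F_j$ in the same way from $Y_{-1},\dots,Y_{-j}$. It satisfies \eqref{eq:rec} with $P$ replaced by the transition matrix $\widehat P=D_\pi^{-1}P^TD_\pi$ of the reversed chain. Note that $\sigma_R(\widehat P)\ge\eta^2$.

\begin{lemma}\label{lem:hmm}
Under the assumptions of Theorem~\ref{thm:hmm}, the following hold with probability at least $1-6\ell R^2e^{-n/4\ell}$. The columns of $\overline O$ have length at most $2$, we have $s_2(\overline O)\ge\rho/9$, and
\[
\sigma_R(F_\ell),\ \sigma_R(\widehat F_\ell)\ \ge\ (\rho\eta/nR)^{O(\ell)}.
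\]
\end{lemma}

\begin{proof}
Let $n'=\lfloor n/\ell\rfloor$. Our assumptions give $n\ge4\ell$, so $n'\ge\max(2,n/2\ell)$. As in \cite{BCMV}, we get independent factors by splitting the coordinates. Take $\ell$ disjoint blocks $\Ot^{(1)},\dots,\Ot^{(\ell)}$ of $n'$ rows of $\Ot$. They are independent $\rho'$-perturbations, where $\rho'=\rho\sqrt{n'/n}$. By Fact~\ref{fact:gauss}, all columns of all blocks have length in $[\rho'/e,3/2]$, except with probability $2\ell Re^{-n'/2}$. In that case $a/b\ge\rho'/5$ for each block.

Define $G_0=F_0$ and $G_j=(G_{j-1}\odot\Ot^{(j)})P^T$. The rows of a Khatri-Rao product are the entrywise products of the rows of its factors. So by \eqref{eq:rec} and induction, $G_j$ consists of a subset of the rows of $F_j$.

Let $k_0=1$ and $k_j=\min(R,\lceil n'k_{j-1}/2\rceil)$. Then $k_\ell=R$, because $(n'/2)^\ell\ge R$. The matrix $G_{j-1}$ is independent of $\Ot^{(j)}$, so we may condition on it and apply Corollary~\ref{cor:mix} with $B=P^T$ and $\beta=1/2$. Outside a further event of probability $e^{-n'/2}$, this gives
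\[
s_{k_j}(G_j)\ge\frac{\eta\rho'^2}{5eMR^2}\;s_{k_{j-1}}(G_{j-1}).
\]
Since $s_1(G_0)=1$, we conclude that $\sigma_R(F_\ell)\ge\sigma_R(G_\ell)\ge(\rho\eta/nR)^{O(\ell)}$. The same argument applies to $\widehat F_\ell$.

By Fact~\ref{fact:gauss} again, except with probability $2R^2e^{-n/2}$ the columns of $\Ot$ have length at most $3/2$ and are at distance at least $\rho/e$ from each other. Two columns $(1,x)$ and $(1,y)$ of $\overline O$ span an area of at least $\norm{x-y}$, and their larger singular value is at most $3$. So $s_2(\overline O)\ge\rho/9$. The failure probabilities add up to at most $6\ell R^2e^{-n/4\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hmm}]
Assume the conclusions of Lemma~\ref{lem:hmm}. We write $\Delta$ for quantities of size $(nR/\rho\eta)^{O(\ell)}$. The past, the present and the future are independent given $Z_0$, so
\[
T:=\E\big[(Y_{-1}\otimes\dots\otimes Y_{-\ell})\otimes(Y_1\otimes\dots\otimes Y_\ell)\otimes Y_0\big]=\sum_{i=1}^R\pi_i\,(\widehat F_\ell)_i\otimes(F_\ell)_i\otimes\overline O_i.
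\]
The algorithm has three steps.
\begin{enumerate}
\item \emph{Estimate and decompose $T$.} The random tensor above has expected squared norm at most $(1+1/\eta)^{2\ell+1}$. So by Chebyshev's inequality, $\Delta/\eps'^2$ windows estimate $T$ well enough for Theorem~\ref{thm:decompose} to return each term to within $\eps'$. Its hypotheses hold for the factors $\widehat F_\ell D_\pi$, $F_\ell$ and $\overline O$ with $\kappa=\Delta$.
\item \emph{Remove the scaling.} The columns of $\widehat F_\ell$, $F_\ell$ and $\overline O$ all begin with a $1$. So the first entry of the $i$th term is $\pi_i\ge\eta$, and two of the fibers through that entry are $\pi_i(F_\ell)_i$ and $\pi_i\overline O_i$. This gives $\Ot$ and $F_\ell$ to within $\Delta\eps'$. It also gives $F_{\ell-1}$, which consists of the rows of $F_\ell$ that use the constant coordinate of $Y_\ell$.
\item \emph{Solve \eqref{eq:rec} for $P$ by least squares.} Since $P$ is invertible and $\norm P\le\sqrt R$, we have $\sigma_R(\overline O\odot F_{\ell-1})\ge\sigma_R(F_\ell)/\sqrt R$. So the solution is within $\Delta\eps'$ of $P$.
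\end{enumerate}
Taking $\eps'=\eps/\Delta$ for a large enough $\Delta$ completes the proof.
\end{proof}

\section{A Well-Conditioned Partition Is Not Enough}\label{sec:partition}

\subsection{The Example (Proof of Theorem~\ref{thm:partition}(b))}

We arrange the columns in levels, so that each level can cancel the noise in the one before it. Build a directed graph by the recursive diamond construction, keeping the edges of all levels. Level $0$ is a single edge, of type $1$. For $0\le j<h$ and each edge $xy$ at level $j$, add new vertices $z_1,\dots,z_q$. For each $p\in[q]$, add the edges $xz_p$ and $z_py$ at level $j+1$, and give them type $p$. Let $u_{xy}=(e_x-e_y)/\sqrt2$, so that
\begin{equation}\label{eq:path}
u_{xy}=u_{xz_p}+u_{z_py}\qquad\text{for every }p\in[q].
\end{equation}

The columns are indexed by pairs $(f,i)$, where $f$ is an edge and $i\in[d]$. The column of $U$ is $u_f$. We identify $\R^n$ with $\R^{[q]\times[d]}$, and the column of $V$ is the basis vector $e_{(p,i)}$, where $p$ is the type of $f$. There are $R=d\sum_{j\le h}(2q)^j\le2d(2q)^h=r(4n/r)^h$ columns.

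Each new vertex has two edges to older vertices. Separating these two edges splits the graph into two forests, and hence splits the columns of $U$ into $2d$ forests. Let $\alpha$ be supported on one of them, and let $f$ be one of its edges. Delete $f$ and sum the entries of $U\alpha$ over the component of its tail, which has at most $R$ vertices. The sum is $\alpha_f/\sqrt2$. So $|\alpha_f|\le\sqrt{2R}\,\norm{U\alpha}$, and we may take $\tau=2R$.

We now build a near dependency. Start with one column of $U\odot\Vt$ at level $0$, with coefficient $1$. Suppose that a combination of columns at levels at most $j$ equals $\sum_fu_f\otimes w_f$, where $f$ ranges over the edges at level $j$. For each such $f=xy$ and each $(p,i)$, subtract $w_f(p,i)$ times the sum of the columns $(xz_p,i)$ and $(z_py,i)$. By \eqref{eq:path}, the unperturbed parts of these columns cancel $u_f\otimes w_f$ exactly. What remains is $\sum_{f'}u_{f'}\otimes w_{f'}$ over the edges at level $j+1$. If $f'$ is a child of $f$ of type $p$, then
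\[
w_{f'}=-\sum_{i\in[d]}w_f(p,i)\,\big(\vt_{(f',i)}-v_{(f',i)}\big).
\]
The noise vectors here are centered, independent of each other and of $w_f$, and have expected squared length $\rho^2$. Hence $\E\sum_{f'}\norm{w_{f'}}^2=2\rho^2\,\E\sum_f\norm{w_f}^2$. At level $0$ this expectation is $1+\rho^2\le2$. After $h$ rounds we have a coefficient vector $\alpha$ with $\norm\alpha\ge1$. By Cauchy-Schwarz, $\E\norm{(U\odot\Vt)\alpha}^2\le2R(2\rho^2)^h$.\qed

\subsection{The Matching Bound (Proof of Theorem~\ref{thm:partition}(a))}

We adapt the hierarchical nets of \cite{BEG}. Put
\[
A=U\odot\Vt,\qquad\lambda=n/r\ge2,\qquad H=\lceil5R\tau/\rho\rceil,\qquad\Lambda=(20nR^3H^2)^2.
\]
For $p\ge1$, call $z\in\mathbb Z^R$ a \emph{$p$-vector} if it has at most $\lambda p$ nonzero entries, of which exactly $p$ have magnitude at least $\Lambda$. We first show that, with probability at least $1-1/(nR)$, no $p$-vector for any $p$ satisfies $\norm{Az}\le3R$.

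Fix $z$ and a class $I$, and condition on the columns of $\Vt$ outside $I$. Multiply $UD_z\Vt^T$ on the left by $U_I^+$, which has norm at most $\tau$. We see that $\norm{Az}\le3R$ confines each $z_i\vt_i$ with $i\in I$ to a fixed ball of radius $3R\tau$. By Fact~\ref{fact:gauss}, this has probability at most $\prod_{i\in I}\phi(z_i)^n$, where $\phi(x)=\min(1,H/|x|)$ and $\phi(0)=1$. Taking the geometric mean over the $r$ classes,
\[
\Pr[\norm{Az}\le3R]\le\prod_{i=1}^R\phi(z_i)^\lambda.
\]
Since $\lambda\ge2$, sums over the integers satisfy $\sum_x\phi(x)^\lambda\le5H$ and $\sum_{|x|\ge\Lambda}\phi(x)^\lambda\le4H^\lambda\Lambda^{-\lambda/2}$. A $p$-vector is specified by the positions and values of its $p$ large entries, together with a list of $\lfloor\lambda p\rfloor$ further positions and values (padded with zeros). So the union bound over all $p$-vectors is at most
\[
\big(4RH^\lambda\Lambda^{-\lambda/2}\big)^p(5RH)^{\lambda p}\le\big(10R^2H^2\Lambda^{-1/2}\big)^{\lambda p}\le(2nR)^{-2p}.
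\]
The sum over $p\ge1$ is at most $1/(nR)$, as claimed.

Assume this event, and also that all columns of $A$ have length at most $2$. The latter fails with probability at most $Re^{-n/2}$. Let $h=\lfloor\log R/\log\lambda\rfloor$ and $\theta_j=\Lambda^{-j}/\sqrt R$. Suppose that a unit vector $\alpha$ has $\norm{A\alpha}\le\theta_{h+1}$. Let $N_j$ be the number of its entries of magnitude at least $\theta_j$. Since $N_0\ge1$ and $N_{h+1}\le R<\lambda^{h+1}$, some $j\le h$ has $N_{j+1}\le\lambda N_j$. Round the entries of $\alpha/\theta_{j+1}$ toward zero. The result is an $N_j$-vector $z$ with $\norm{Az}\le1+2R\le3R$, a contradiction. Hence $\sigma_R(A)\ge\theta_{h+1}$, which is the required bound.\qed

\end{document}
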